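# Heavy Tailed Horseshoe Priors and the Oracle: Sharp Thresholds for Signal, Sample Size and Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Womack and Yang (2019) mixed the Horseshoe prior over its shape parameter and observed in simulations that the posterior median moves closer to the oracle estimator that knows the support. We determine when the oracle is actually attained by a prior that depends on neither the dimension, the sample size nor the sparsity. In regression with $n$ Gaussian covariates and a half-Cauchy global scale, the Heavy Tailed Horseshoe posterior recovers the support, and every active coefficient has the oracle's normal marginal. This holds down to the information-theoretic limit on signal strength and, for $s=n^{o(1)}$ signals, on sample size. The total posterior error on the null coefficients has a Dickman limit. For normal means we find how many signals each prior can carry before it loses the oracle: order $\log n$ for the Horseshoe and Horseshoe+, order $\sqrt{n\log n}$ for the Heavy Tailed Horseshoe, and $(1+o(1))n/\log^2n$ for its asymmetric version. No heavy tailed local prior can carry $s_n$ signals unless $\sum s_n/n^2<\infty$, and mixing over the shape attains this bound.

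## 1 Introduction

Consider the sparse linear model with a global-local prior,

$$
y\mid\phi\sim\mathcal N(X\phi,I),\qquad \phi_i\mid\gamma_i,Z\overset{ind}{\sim}\mathcal N\Big(0,\frac1{\gamma_iZ}\Big),\qquad \gamma_i\overset{iid}{\sim}\mathcal G,\qquad Z\sim\pi(Z).
\tag{1}
$$

Here $\phi\in\mathbb R^n$, and $X=I_n$ gives the normal means problem. As in the theoretical part of Womack and Yang (2019), the noise variance is one and there is no intercept.

The true vector $\phi^0$ has support $S$ of size $s\ge1$. The *oracle estimator* $\hat\phi$ is least squares on $S$ and zero elsewhere. Write $\tilde\phi$ for the vector of marginal posterior medians. We ask whether $\mathcal G$ and $\pi(Z)$ can be fixed once and for all so that the posterior behaves as though $S$ were known.

### 1.1 The Horseshoe and Horseshoe+ Priors

The Horseshoe (HS; Carvalho et al., 2010) makes $\gamma_i^{-1/2}$ half-Cauchy. The Horseshoe+ (HS+; Bhadra et al., 2017) makes it a product of two half-Cauchy variables. With a learned global scale, such polynomially tailed priors have good worst-case contraction rates (van der Pas et al., 2017; Song, 2020) and support false discovery rate control (Banerjee et al., 2026).

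Matching the oracle is a different demand. For orthogonal designs, Wakayama (2026) located the posterior of the global scale through a balance equation. He showed that the Horseshoe posterior mean misses the oracle risk under the half-Cauchy hyperprior, and repaired this with a hyperprior that depends on the dimension.

In regression, the closest result is that of Song and Liang (2023), who prove selection consistency and a normal approximation for continuous shrinkage priors. Castillo et al. (2015) do so for spike and slab priors. Both papers allow more general designs than we do. Both tune the prior to the dimension and require signals above an unspecified multiple of the optimal size. With $N$ observations, Song and Liang also assume $s\log n=o(N)$.

### 1.2 The Heavy Tailed Horseshoe Priors

Womack and Yang (2019) give each coordinate its own shape $p_i$:

$$
\pi(\gamma_i\mid p_i)=\frac{\sin\pi p_i}{\pi}\,\frac{\gamma_i^{p_i-1}}{1+\gamma_i},\qquad p_i\overset{iid}{\sim}\nu .
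\tag{2}
$$

The Horseshoe is the case $p_i=1/2$. They propose three new priors.

- HTHS takes $\nu$ uniform, which makes $\log\gamma_i$ Cauchy with scale $\pi$.
- HTHS+ makes $\log\gamma_i$ Cauchy with scale $2\pi$.
- HTHS$_\lambda$ is asymmetric, with $\nu(p)=\int_0^\infty\lambda p^{\lambda-1}(1+\lambda)^{-2}d\lambda$.

Schmidt and Makalic (2018) and Hamura et al. (2020) study related priors with logarithmic tails. The theory in these three papers concerns one coordinate at a fixed global scale. The advantage in distance to the oracle, reported by Womack and Yang, rests on simulation.

We show that this advantage is real and find its extent. To our knowledge, Theorem 1 is the first to give exact recovery and oracle marginals for a continuous shrinkage prior at the sharp information-theoretic thresholds. Theorems 2 and 3 determine how the choice of $\mathcal G$ limits the number of signals. Proofs are in the appendices.

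## 2 Theoretical Properties

Put $L=\sqrt{2\log n}$ and $L_s=\sqrt{2\log s}$. Limits are taken as $n\to\infty$.

### 2.1 The Global Parameter

Let $u=\frac12\log Z$ have prior density $g$. Let $f$ and $F$ be the density and distribution function of $\log|Z^{1/2}\phi_i|$, which depend only on $\mathcal G$. Given $u$, the $\phi_i$ are independent with density

$$
\pi_u(v)=\frac{f(u+\log|v|)}{2|v|}.
$$

We assume throughout:

**(G)** $g$ is bounded, and for some $a>0$, $e^{au}g(u)$ has a finite positive limit as $u\to\infty$.

Every beta distribution of the second kind for $Z$ satisfies (G). A half-Cauchy prior on $Z^{-1/2}$ gives $a=1$. Two conditions on the local prior will be used:

**(L)** $-xf'(x)/f(x)\to\kappa\ge1$ as $x\to\infty$, and $xf(x)$ is asymptotic to a decreasing function.

**(T)** For some $c>0$, $f(x+t)\ge ce^{-3t/2}f(x)$ for all $x\in\mathbb R$ and $t\ge0$.

**Lemma 1.** *Suppose that in (2), $\nu(p)\sim p^{\kappa-2}\ell(1/p)$ as $p\to0$, with $\kappa\ge1$ and $\ell$ slowly varying. Then $f(x)\sim2^{1-\kappa}\Gamma(\kappa)x^{-\kappa}\ell(x)$ and $-xf'(x)/f(x)\to\kappa$. The five named priors satisfy (T) and $|f'/f|\le2$, and have these tails:*

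| Prior | HS | HS+ | HTHS | HTHS+ | HTHS$_\lambda$ |
|---|---|---|---|---|---|
| $f(x)\sim$ | $ce^{-x}$ | $cxe^{-x}$ | $1/(2x^2)$ | $1/x^2$ | $1/(x\log^2x)$ |

*In particular the last three satisfy (L).*

The following heuristic explains the results. A null observation contributes roughly $F(u)$ to the likelihood of $u$, and a signal contributes roughly $f(u)$. The posterior of $u$ should therefore settle where

$$
nf(u)\approx a+s\,|f'(u)/f(u)|.
\tag{3}
$$

The left side is the expected number of coefficients per unit of log magnitude near the noise level. For the Horseshoe $|f'/f|\to1$, so every signal adds one to this number and weakens the shrinkage of the nulls. Under (L), $|f'/f|\approx\kappa/u$ is tiny, and the posterior selects $nf(u)\approx a$ whatever the value of $s$. This is a Bonferroni correction, although $n$ appears nowhere in the prior.

Under (L), define $r=r_n$ as the large solution of $nf(r)=a$. Then $r_n\asymp\sqrt n$ for HTHS and HTHS+, and $r_n\asymp n/\log^2n$ for HTHS$_\lambda$.

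### 2.2 Posterior of $\phi$

We consider two designs. In the first, $X=I_n$, and we put $N=\infty$. In the second, $X$ is $N\times n$ with independent $\mathcal N(0,1/N)$ entries, and $s+\log^3n=o(N)$. Let

$$
\Psi_N(x)=\sqrt{N\log(1+x^2/N)},\qquad\Psi_\infty(x)=x .
$$

The condition on the signal is:

**(S)** For some fixed $K$ and $\eta>0$, $\|\phi^0\|_\infty\le n^K$ and
$$
\Psi_N(\|\phi^0_D\|)\ge(1+\eta)\sqrt{|D|}\,(L+L_s)\quad\text{for every nonempty }D\subseteq S .
$$

The generalized Dickman law $\mathcal D_\theta$ has Laplace transform $\exp\{-\theta\int_0^1(1-e^{-tx})\,dx/x\}$; see Arratia et al. (2003).

**Theorem 1.** *Assume (G), (L), (S) and $s=o(r_n)$. For either design the following hold in probability.*

1. *For every fixed $M$, $\max_{i\notin S}\Pi(|\phi_i|>n^{-M}\mid y)\to0$. Also $\max_{i\notin S}|\Pi(\phi_i>0\mid y)-\frac12|\to0$.*
2. *$\max_{j\in S}\|\Pi(\phi_j\in\cdot\mid y)-\mathcal N(\hat\phi_j,1)\|_{TV}\to0$.*
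3. *For every $q>0$, the posterior law of $\sum_{i\notin S}|\phi_i/L|^q$ converges weakly to $\mathcal D_{a/q}$.*
4. *$\Pi\{\|\phi-\phi^0\|^2>M_n(s+\log n)\mid y\}\to0$ for every $M_n\to\infty$.*

It follows that $\|\tilde\phi-\hat\phi\|_\infty\to0$ and $\|\tilde\phi-\hat\phi\|_1=o_P(s)$. With probability tending to one, the equal-tailed credible intervals of any fixed level exclude zero exactly on $S$. On $S$ they agree asymptotically with the oracle's confidence intervals.

Part 3 says that the entire posterior squared error on the nulls is $2\log n$ times a $\mathcal D_{a/2}$ variable, however many signals there are. The local prior does not enter this limit. Only the exponent $a$ of the global prior remains.

The lower bound in (S) is optimal in two regimes.

*Signal strength.* If $X=I_n$ or $s\log n=o(N)$, it reduces to
$$
\min_{j\in S}|\phi_j^0|\ge(1+\eta')\big(\sqrt{2\log n}+\sqrt{2\log s}\big)
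$$
for some $\eta'>0$. This is the boundary for exact recovery (Butucea et al., 2018; Ndaoud and Tsybakov, 2020).

*Sample size.* If $\log s=o(\log n)$, it reduces to
$$
N\log(1+\|\phi_D^0\|^2/N)\ge(2+\eta')|D|\log n\quad\text{for all }D .
$$
Suppose instead that the left side is at most $(2-\eta')|D|\log n$ for some $D$. Permute the coordinates at random and reveal the signals outside $D$. The remaining support has entropy $(1+o(1))|D|\log n$, while the data carry information at most $\frac N2\log(1+\|\phi_D^0\|^2/N)$. By Fano's inequality no method recovers it consistently. This converse is known (Wang et al., 2010; Scarlett and Cevher, 2017).

In particular, for strong signals Theorem 1 applies with far fewer than $s\log n$ observations.

### 2.3 Distance to the Oracle

Say that a prior *matches the oracle* along a sequence $\phi^0$ if $\|\tilde\phi-\hat\phi\|_\infty\to0$ in probability. For normal means, the number of signals that each prior tolerates can be found exactly.

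**Theorem 2.** *Let $X=I_n$, and assume (G), (S) and $s=o(n/\log n)$.*

1. *HS and HS+ match the oracle if and only if $s=o(\log n)$.*
2. *HTHS and HTHS+ match the oracle if and only if $s=o(\sqrt{n\log n})$.*
3. *HTHS$_\lambda$ matches the oracle if $\limsup s\log^2n/n<1$, and does not if $\liminf s\log^2n/n>1$.*

*In each case of failure, along a subsequence, some null coordinate has $|\tilde\phi_i|\ge1$ with probability bounded away from zero.*

The failures occur for every signal satisfying (S), including very strong ones. Adding gamma layers, as in HS+ and HTHS+, leaves the threshold unchanged. Mixing over the shape raises it from a logarithm to a power of $n$, and the asymmetric mixture raises it to nearly $n$.

## 3 Extension

Womack and Yang (2019) close by proposing further work on asymmetric priors. The next theorem shows how much any change of the local prior can achieve.

**Theorem 3.** *Assume (G).*

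1. *Let $\mathcal G$ be any local prior satisfying (T). Let $X=I_n$, and let $\phi^0$ have $s_n=o(n)$ nonzero entries, all equal to $3L$. If the prior matches the oracle, then $\sum_ns_n/n^2<\infty$.*
2. *Conversely, let $s_n=n\,\xi(\log n)$ with $\xi$ regularly varying and $\sum_ns_n/n^2<\infty$. There is a fixed density $\nu$ in (2) for which the conclusions of Theorem 1 hold, in both designs, whenever $s\le s_n$ and (S) holds.*

For example, $n/(\log n)^{1+\epsilon}$ signals can be carried for every $\epsilon>0$, and $n/(\log n\log\log n)$ cannot. Thus HTHS$_\lambda$ is within about one logarithmic factor of the limit. The family (2) reaches the limit itself.

## 4 Conclusion

Mixing over the shape parameter prevents signals from weakening the shrinkage of the nulls. With a default global prior, this yields oracle inference at the limits of support recovery. The range of sparsity over which it does so separates the Horseshoe variants sharply.

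The results have limits. They are asymptotic, they assume a known variance and an identity or Gaussian design, and they do not cover a gamma prior on $Z$. We do not claim that (S) is sharp when $s$ is a power of $n$ and $N=O(s\log n)$. Nor do we claim minimaxity over all sparse vectors, which conflicts with making no false discoveries (Song and Cheng, 2023). Computation is not addressed.

## Appendix A: Proof of Lemma 1

Throughout, $c$ and $C$ are positive constants that may change, and "whp" means with probability tending to one. We put $n_0=n-s$ and take $\eta\le1$. The $\mathcal N(0,1)$ density is $\varphi$, and the $\mathcal N(0,\Sigma)$ density is $\varphi_\Sigma$. Standard facts on regular variation are taken from Bingham et al. (1987).

Let $f_0$ be the density of $-\frac12\log\gamma_i$. Then $f$ is the convolution of $f_0$ with the density of $\log|\mathcal N(0,1)|$. That density has an exponential left tail and a faster than exponential right tail. For every $\mathcal G$, $f$ is positive, bounded and smooth. Also $\pi_u$ decreases in $|v|$, so $f(x+t)\le e^tf(x)$ for $t\ge0$.

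Under (2),
$$
f_0(x)=\int_0^1\frac{2\sin\pi p}{\pi}\,\frac{e^{-2px}}{1+e^{-2x}}\,\nu(p)\,dp .
$$
The Abelian theorem for Laplace transforms gives $f_0(x)\sim2\Gamma(\kappa)(2x)^{-\kappa}\ell(x)$ and $f_0'(x)\sim-\kappa f_0(x)/x$. HTHS has $\nu=1$, and HTHS$_\lambda$ has $\nu(p)\sim1/\{p\log^2(1/p)\}$. The logarithmic derivative of the integrand in $x$ lies in $[-2,2]$, and is at least $-1$ for $x\le0$.

For HS, HS+ and HTHS+, $f_0(x)$ equals $1/(\pi\cosh x)$, $2x/(\pi^2\sinh x)$ and $1/(x^2+\pi^2)$ respectively. So in all five cases $|f_0'/f_0|\le2$, and $f_0'/f_0\ge-3/2$ outside a compact set. Hence $f_0$ satisfies (T). The inequalities pass to the convolution. The asymptotic relations do so by dominated convergence, up to a constant factor for HS and HS+. ∎

## Appendix B: Proof of Theorem 1

The proof has two stages. A truncated first moment over the null columns confines the posterior to a small set (B.2–B.5). On that set the posterior factorizes (B.6–B.7). Truncated moments for Gaussian designs appear in Reeves et al. (2019). The fractional moment in B.4 is Gallager's (1965) device, and the average in B.6 is the partition function of Derrida's (1981) random energy model.

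### B.1 Notation

Write $\beta=\phi_S$, $b=\phi_{S^c}$ and $\varepsilon=y-X\phi^0$. By symmetry, assume that all entries of $\beta^0=\phi^0_S$ are positive.

For the Gaussian design put $d=N-s$, and rescale $X$ to have entries of variance $1/d$. This multiplies $\phi$ by $1+o(1)$ and translates $g$ by $o(1)$. It preserves (S), with $\Psi=\Psi_d$ and a smaller $\eta$, and it does not affect the conclusions. The function $\Psi$ is concave, increasing and 1-Lipschitz, and it increases with $d$.

Let $Q$ project onto the orthogonal complement of the columns of $X_S$. Define
$$
\Sigma=(X_S^TX_S)^{-1},\quad\hat\beta=\Sigma X_S^Ty,\quad R=\|Q\varepsilon\|^2,\quad z=\sqrt{d/R}\,X_{S^c}^TQ\varepsilon,
$$
$$
h=\Sigma X_S^TX_{S^c}b,\qquad\rho=\|b\|^2/d .
$$
The likelihood is proportional to $\varphi_\Sigma(\beta+h-\hat\beta)\mathcal L(b)$, where
$$
\log\mathcal L(b)=\sqrt{R/d}\,z^Tb-\frac{(z^Tb)^2}{2d}-\frac{\rho T}2 .
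\tag{4}
$$
Let $\mathcal F$ be generated by $(X_S,\varepsilon)$. Given $\mathcal F$, for each fixed $b$, the variables $z\sim\mathcal N(0,I)$, $h\sim\mathcal N(0,\rho\Sigma)$ and $T\sim\chi^2_{d-1}$ are independent.

For $X=I_n$, let $\mathcal F$ be generated by $\varepsilon_S$. Put $\Sigma=I$, $z=\varepsilon_{S^c}$, $h=0$, $\rho=0$, $R/d=1$, and
$$
\mathcal L=\mathcal L_0,\qquad\mathcal L_0(b)=\exp(z^Tb-\|b\|^2/2).
$$
All bounds below then hold with $d=\infty$.

Whp we have
$$
\|\Sigma-I\|=o(1),\qquad|R-d|\le\sqrt{dL},\qquad\|\hat\beta-\beta^0\|_\infty\le L_s+\eta L/8 .
\tag{5}
$$
We work on this event. The event $\mathcal E=\{\|z\|_\infty\le L\}$ also holds whp. *Mass* means the integral of the prior density times $\varphi_\Sigma(\beta+h-\hat\beta)\mathcal L(b)$.

### B.2 The global parameter

Under (L), $f$ is eventually decreasing, $r=n^{1/\kappa+o(1)}$ and $r=o(n)$. Put
$$
\chi(x)=-ax+n_0\log F(x),\qquad f^*(u)=\sup_{x\ge\min(u,r)}f(x).
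$$

**Lemma 2.** *There are $\delta_n\to0$ and $\omega_n\gg s+\log^3n$ such that, with $J=[(1-\delta_n)r,(1+\delta_n)r]$ and $W_0=\int_Je^{\chi}$,*
$$
\int g(u)F(u+t)^{n_0}du\le Ce^{at}W_0\qquad(t\ge0),
\tag{6}
$$
$$
\int_{J^c}g(u)F(u+t)^{n_0}\{nf^*(u)\}^s\,du\le e^{-\omega_n}W_0\qquad(0\le t\le\log^2n).
\tag{7}
$$

*Proof.* We have $nrf(r)=ar$, and $xf(x)$ is asymptotic to a function decreasing to zero. Hence $\chi'(x)\ge(a-o(1))r/x-a$ on $[1,r]$, and $\chi'(x)\le(a+o(1))r/x-a$ on $[r,\infty)$. For fixed $\delta>0$ this gives
$$
\chi(r)-\chi(x)\ge
\begin{cases}
c_\delta\,r\log(r/x),&1\le x\le(1-\delta)r,\\
c_\delta(x-r),&x\ge(1+\delta)r .
\end{cases}
\tag{8}
$$
Also $\int_r^{r+1}e^\chi\ge ce^{\chi(r)}$, and $g(u)\le Ce^{-au}$ for all $u$.

For (7), first take $u\ge\sqrt r$. Then $x=u+t\sim u$ and $g(u)F(x)^{n_0}\le Ce^{at+\chi(x)}$. Potter's bound gives $s\log\{nf^*(u)\}\le Cs\{1+\log_+(r/x)\}$, which (8) absorbs because $s=o(r)$. The range $u<\sqrt r$ contributes at most $(Cn)^sF(2\sqrt r)^{n_0}\le e^{\chi(r)-cr\log r}$.

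So for each fixed $\delta$, the integral over $|u-r|>\delta r$ is at most $e^{\chi(r)-c_\delta r}$. Letting $\delta\to0$ slowly proves (7). The left side of (6) is at most $F(1)^{n_0}+Ce^{at}\int_1^\infty e^\chi$, so (6) follows from (8). ∎

For $u\in J$ and $|t|\le\log^2n$ we have $nf(u+t)\to a$ and $|f'/f|(u+t)\le C/r$, uniformly. Define
$$
\Omega(u)=\prod_{j\in S}\pi_u(\beta_j^0),\qquad W=\int_Jg(u)F(u)^{n_0}\Omega(u)\,du\ \ge\ cW_0\prod_{j\in S}\frac c{n\beta_j^0}.
\tag{9}
$$

### B.3 The active coordinates

Fix a small $c_0>0$, depending on $\eta$. Choose a bounded function $\psi$, with two bounded derivatives, such that $\psi(t)=\log t$ on $[c_0,5]$ and $\psi(t)\le\log t$ for $t\ge5$. Put $V(\beta)=\sum_j\psi(\beta_j/\beta_j^0)$. Since $\beta_j^0\ge L$,
$$
|V|\le Cs,\qquad|\partial_jV|\le C/L,\qquad\|\nabla^2V\|\le C/L^2 .
$$
Let $\mathcal O$ be the probability measure with density $H^{-1}\varphi_\Sigma(\beta-\hat\beta)e^{-V(\beta)}$, and let $\bar\beta$ be its mean.

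If a negative log density has Hessian at least $\sigma^{-2}I$, then the law satisfies the Poincaré inequality with constant $\sigma^2$, and unit linear functionals are sub-Gaussian with variance proxy $\sigma^2$ (Bakry et al., 2014). This applies to $\mathcal O$ with $\sigma^2=1+o(1)$.

**Lemma 3.** *(a) In probability, uniformly in $j\in S$, the $j$th marginal of $\mathcal O$ is within $o(1)$ of $\mathcal N(\hat\beta_j,1)$ in total variation, and $\bar\beta_j-\hat\beta_j\to0$.*

*(b) For fixed real $q$, every $\beta$, and $h\sim\mathcal N(0,\rho\Sigma)$,*
$$
\mathrm E\,e^{q\{V(\beta)-V(\beta-h)\}}\le\exp\{C_q\,s\min(\rho/L^2,1)\}.
$$

*Proof.* (a) We leave out column $j$. Let $S'=S\setminus\{j\}$, $\Sigma'=(X_{S'}^TX_{S'})^{-1}$ and $G_j=\Sigma'X_{S'}^TX_j$. Let $V'$ be $V$ without its $j$th term, and define
$$
\mathcal K_j(w)=\mathrm E\,e^{-V'(\zeta-w)},\qquad\zeta\sim\mathcal N(\beta^0_{S'}+\Sigma'X_{S'}^T\varepsilon,\ \Sigma').
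$$
The marginal density at $\beta_j=\beta_j^0+t$ is proportional to
$$
\varphi_{\Sigma_{jj}}(\beta_j-\hat\beta_j)\,e^{-\psi(\beta_j/\beta_j^0)}\,\mathcal K_j(tG_j).
$$

The gradient of $\log\mathcal K_j$ is a tilted mean of $\nabla V'$, so its norm is at most $C\sqrt s/L$. Its Hessian is the tilted covariance of $\nabla V'$ minus the tilted mean of $\nabla^2V'$. By the Poincaré inequality this has norm at most $C/L^2$.

The function $\mathcal K_j$ does not involve $X_j$. So, given $(X_{S'},\varepsilon)$, the variable $G_j^T\nabla\log\mathcal K_j(0)$ is centred normal with variance at most $Cs/(dL^2)$. Its maximum absolute value over $j$ is $O_P(\sqrt{s/d})=o_P(1)$. Moreover $G_j=-\Sigma_{S'j}/\Sigma_{jj}$ has norm $o(1)$ by (5).

Thus the logarithm of the factor multiplying $\varphi_{\Sigma_{jj}}$ has derivative at most $o(1)(1+|\beta_j-\hat\beta_j|)$ in absolute value, uniformly in $j$. Dominated convergence gives (a).

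(b) If $\rho/L^2$ is below a small constant depending on $q$, use
$$
|V(\beta)-V(\beta-h)-h^T\nabla V(\beta)|\le C\|h\|^2/L^2,
$$
the Cauchy–Schwarz inequality and the Gaussian moment generating functions. Otherwise use $|V|\le Cs$. ∎

### B.4 Averaging over the null columns

Write $b=b^++b^-$, where $b^+$ keeps the entries larger than $4L$ in absolute value. Put $\mathcal I(\rho)=d\{\log(1+\rho)-\rho/(1+\rho)\}$, with $\mathcal I=0$ when $X=I_n$. Minimizing over $\rho$ shows that
$$
\mathcal I(\rho)+\frac{\Delta^2}{1+\rho}\ge\Psi(\Delta)^2\qquad(\Delta\ge0).
\tag{10}
$$

**Lemma 4.** *For each small fixed $\epsilon>0$, uniformly in $b$,*
$$
\mathrm E[\mathcal L(b)1_{\mathcal E}\mid\mathcal F]\le n^{o(1)}\exp\{-(\tfrac12-\epsilon)\mathcal I(\rho)-c\epsilon\,\Psi(\|b^+\|)^2\}.
$$

*Proof.* With $\varrho=\rho/(1+\rho)$, a Gaussian integral gives
$$
\mathrm E[\mathcal L\mid\mathcal F]=\exp\{-\mathcal I/2+(R-d)\varrho/2\}.
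$$
Since $\mathcal I\ge d\varrho^2/2$, (5) bounds this by $\exp\{-(1-\epsilon)\mathcal I/2+L/(4\epsilon)\}$. If $\rho\ge1$, then $\mathcal I\ge c\Psi(\|b^+\|)^2$ and the claim follows.

If $\rho<1$, tilt the law of $z$ by $\mathcal L(b)$. It becomes normal with mean $\sqrt{R/d}\,b/(1+\rho)$ and covariance at most $I$. Then $z^Tb^+$ has mean at least $0.45\|b^+\|^2$, whereas $z^Tb^+\le\|b^+\|^2/4$ on $\mathcal E$. So $\mathcal E$ has tilted probability at most $e^{-0.02\|b^+\|^2}$. ∎

Let $\mathcal B=\prod_j[c_0\beta_j^0,5\beta_j^0]$. Put $\bar\Omega(u)=2\Omega(u)$ for $u\in J$, and $\bar\Omega(u)=\prod_jf^*(u)/\beta_j^0$ for $u\notin J$.

**Lemma 5.** *There is $c_1>0$ such that whp, for all $u$ and $b$,*
$$
\mathrm E\Big[1_{\mathcal E}\,\mathcal L(b)\int\varphi_\Sigma(\beta+h-\hat\beta)\prod_j\pi_u(\beta_j)\,d\beta\ \Big|\ \mathcal F\Big]
\le n^{o(1)}H\bar\Omega(u)\,e^{\min(\|b^-\|_1/L,\,Cs)-c_1\Psi(\|b^+\|)^2}.
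\tag{11}
$$
*If the integral is restricted to $\beta\notin\mathcal B$, the bound gains a factor $n^{-c}$.*

*Proof.* By independence, the average replaces $\varphi_\Sigma(\beta+h-\hat\beta)$ by $\varphi_{(1+\rho)\Sigma}(\beta-\hat\beta)$, and Lemma 4 applies to the other factor.

*Step 1: lost signals.* Split the integral according to $D=\{j:\beta_j<c_0\beta_j^0\}$, and let $k=|D|$. The definitions of $\psi$ and $f^*$, with $s=o(r)$, give
$$
\prod_{j\notin D}\pi_u(\beta_j)\le\bar\Omega(u)\,e^{-V(\beta)}\prod_{j\in D}(Cn\beta_j^0).
$$
By Jensen's inequality, $\varphi_{(1+\rho)\Sigma}(\beta-\hat\beta)e^{-V(\beta)}$ is at most $C^k$ times its integral over the unit cube centred at $\beta$ in the coordinates $D$. The prior mass of $\beta_D$ is at most one. So the piece indexed by $D$ is at most
$$
\bar\Omega(u)\prod_{j\in D}(Cn\beta_j^0)\int_{\mathcal A_D}\varphi_{(1+\rho)\Sigma}(\beta-\hat\beta)e^{-V(\beta)}d\beta .
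$$
Here $\mathcal A_D=\{v_D^T\beta_D\le2c_0\|\beta_D^0\|\}$ with $v_D=\beta_D^0/\|\beta_D^0\|$, and $\mathcal A_\emptyset=\mathbb R^s$.

*Step 2: a half-space bound.* Let $\mathcal A$ be a half-space at distance $\Delta$ from $\bar\beta$, or the whole space with $\Delta=0$. Take independent $\beta'\sim\mathcal O$ and $h\sim\mathcal N(0,\rho\Sigma)$. Hölder's inequality, Lemma 3(b) and sub-Gaussianity give
$$
\begin{aligned}
\int_{\mathcal A}\varphi_{(1+\rho)\Sigma}(\beta-\hat\beta)e^{-V}d\beta
&=H\,\mathrm E\big[e^{V(\beta')-V(\beta'-h)};\ \beta'-h\in\mathcal A\big]\\
&\le H\exp\Big\{-(\tfrac12-\epsilon)\frac{\Delta^2}{1+\rho}+C_\epsilon s\min(\rho/L^2,1)\Big\}.
\end{aligned}
$$
The last term in the exponent is at most $Cs$. Because $s=o(d)$, it is also $o(1)\{\|b^-\|_1/L+\Psi(\|b^+\|)^2\}$. Combining this with Lemma 4 and (10), the piece indexed by $D$ is bounded by the right side of (11) times
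$$
\Xi_D=\prod_{j\in D}(Cn\beta_j^0)\,e^{-(1/2-\epsilon)\Psi(\Delta_D)^2},\qquad\Delta_D=(v_D^T\bar\beta_D-2c_0\|\beta_D^0\|)_+ ,
$$
with $\Xi_\emptyset=1$.

The part of the piece $D=\emptyset$ on which some $\beta_j>5\beta_j^0$ is covered by $s$ half-spaces with $\Delta\ge2L$. It therefore gains a factor $s\,e^{-(1/2-\epsilon)\Psi(2L)^2}\le n^{-1}$. It remains to show that $\Xi=\sum_{D\ne\emptyset}\Xi_D\le n^{-c}$ whp.

*Step 3: summing over $D$.* Put $\Psi_D=\Psi(\|\beta_D^0\|)$ and $\zeta_D=v_D^T(\hat\beta-\beta^0)_D$. Given $X_S$, $\zeta_D$ is centred normal with variance $1+o(1)$. By Lemma 3(a) and the properties of $\Psi$, whp for all $D$,
$$
\Psi(\Delta_D)\ge\{(1-3c_0)\Psi_D-|\zeta_D|\}_+ .
$$
Next put $x=\|\beta_D^0\|^2/k\ge L^2$. Then $\sum_{j\in D}\log(C\beta_j^0)\le\frac k2\log(C^2x)$, while $\Psi_D^2\ge kM\log(1+x/M)$ for every fixed $M$, because $d/s\to\infty$. Hence $\sum_{j\in D}\log(C\beta_j^0)=o(\Psi_D^2)$ uniformly in $D$.

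Let $\Xi'$ be the resulting upper bound on $\Xi$, and put $\theta=\max(L_s/L,\eta/4)\le1$. We use the subadditivity of $t\mapsto t^\theta$, the inequality $(x-y)_+^2\ge x^2/(1+\theta)-y^2/\theta$, and $\mathrm Ee^{(1/2-\epsilon)\zeta_D^2}\le C$. They give
$$
\mathrm E[(\Xi')^\theta\mid X_S]\le C\sum_{D\ne\emptyset}n^{\theta|D|}\exp\Big\{-\frac{(1-\epsilon')\theta}{2(1+\theta)}\Psi_D^2\Big\},
$$
where $\epsilon'$ is as small as we wish when $c_0$ and $\epsilon$ are small.

By (S), $\Psi_D^2\ge k(1+\eta/2)^2(1+\theta)^2L^2$. There are at most $s^k$ sets of size $k$, and $s^kn^{\theta k}\le\exp\{k\theta(1+\theta)L^2/2\}$. So the sum is at most $C\sum_{k\ge1}n^{-ck}$. Markov's inequality completes the proof. ∎

### B.5 Localization

Let
$$
\Theta=\{u\in J,\ \beta\in\mathcal B,\ \|b\|_\infty\le4L,\ \|b\|_1\le L\log n\}.
$$
We claim that whp
$$
\text{the mass of }\Theta^c\text{ is at most }n^{-c}HW .
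\tag{12}
$$

Integrate (11) against the prior of $(u,b)$. Divide the range of $b$ into shells indexed by $t=\log(4L)+k$. Shell $0$ is $\|b\|_\infty\le4L$, and shell $k\ge1$ is $e^{t-1}<\|b\|_\infty\le e^t$. Given $u$, a shell has prior probability at most $F(u+t)^{n_0}$.

*Shells with $t>\log^2n$.* For any fixed $M$ we have $d\ge Ms$, so $\Psi(\|b^+\|)^2\ge Ms\log\{1+e^{2t-2}/(Ms)\}\ge Mst$. By (6) and (9), the shell contributes at most $HW(Cn)^{s+1}e^{at-c_1Mst}$. For large $M$ these terms sum to at most $n^{-1}HW$.

*Shells with $t\le\log^2n$, and $u\notin J$.* By (7) and (9), these contribute at most $n^{o(1)}e^{Cs-\omega_n}HW\le n^{-1}HW$.

*Shells with $t\le\log^2n$, and $u\in J$.* Here
$$
\int_{|v|\le4L}(e^{2|v|/L}-1)\pi_u(v)\,dv\le C\int_0^\infty e^{-x}f(u+\log4L-x)\,dx\le C/n .
$$
Therefore
$$
\int_{\|b\|_\infty\le e^t}e^{2\|b^-\|_1/L}\prod_i\pi_u(b_i)\,db\le\{F(u+t)+C/n\}^{n_0}\le CF(u)^{n_0}e^{2at}.
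$$
On shell $k\ge1$ we have $\Psi(\|b^+\|)^2\ge L^2\log(1+16e^{2k-2})\ge2kL^2$, since $d\ge L^2$. These shells contribute at most $n^{-c}HW$ in total. Shell $0$ contributes at most $n^{o(1)}HW$. This gains a factor $n^{-1}$ on $\{\|b\|_1>L\log n\}$, and a factor $n^{-c}$ on $\{\beta\notin\mathcal B\}$ by Lemma 5.

Markov's inequality, given $\mathcal F$, now proves (12).

### B.6 The null coordinates

On $\{u\in J,\ \|b\|_\infty\le4L\}$ define
$$
\mu(du,db)=g(u)\,\Omega(u)\prod_{i\notin S}e^{z_ib_i-b_i^2/2}\pi_u(b_i)\,db\,du .
$$
Let $|\mu|$ be its total mass, and $\bar\mu=\mu/|\mu|$. By symmetry of $\pi_u$, each factor has integral at least $\int_{|v|\le1}(1-v^2/2)\pi_u(v)\,dv\ge F(u)-C/n$. Hence $|\mu|\ge cW$.

**Lemma 6.** *Parts 1 and 3 of Theorem 1 hold with $\bar\mu$ in place of the posterior. Also $\int e^{\|b\|_1/L}d\bar\mu=O_P(1)$.*

*Proof.* Work on $\mathcal E$ and condition on $u\in J$, so that the $b_i$ are independent. All estimates are uniform in $u$. Put $\delta=n^{-M}$, with $M\ge2\max(1,1/q)$.

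On $[-\delta,\delta]$ the $i$th factor has mass $1+o(1)$, split asymptotically equally between the two signs. On $\delta<|v|\le4L$ its density is $(a+o(1))\vartheta_i(v)$, where $\vartheta_i(v)=e^{z_iv-v^2/2}/(2n|v|)$. The total mass of $\vartheta_i$ on this range is at most
$$
\frac1n\int_\delta^\infty e^{Lv-v^2/2}\frac{dv}v\le\frac CL .
$$
This proves part 1.

Let $k$ be a function with $|k(x)|\le Cx^{q'}$ on $[0,4]$ for some $q'>0$. Then
$$
\sum_i\int_{\delta<|v|\le4L}k(|v|/L)\,\vartheta_i(v)\,dv=\int_{\delta/L}^4k(x)Y(x)\frac{dx}x,\qquad Y(x)=\frac1n\sum_i\cosh(xLz_i)e^{-x^2L^2/2}.
$$
Here $\mathrm EY(x)\le1$. Truncate each summand of $Y$ to $\{|z_i|\le L\}$, which changes nothing on $\mathcal E$. Its mean is then $\mathrm P\{|\mathcal N(xL,1)|\le L\}$, which tends to $1$ for $x<1$ and to $0$ for $x>1$. For $x<1$ it is bounded by $n^{1-(1-x)^2}$, so the variance of the truncated average tends to zero.

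By dominated convergence, the display tends in probability to $\int_0^1k(x)\,dx/x$. Coordinates below $\delta$ contribute $o(1)$ to $\sum|b_i/L|^q$ and to $\|b\|_1/L$. Taking $k(x)=1-e^{-tx^q}$ shows that the Laplace transform in part 3 tends to
$$
\exp\Big\{-a\int_0^1(1-e^{-tx^q})\frac{dx}x\Big\},
$$
which is that of $\mathcal D_{a/q}$. Taking $k(x)=e^x-1$ gives the last claim. ∎

### B.7 Factorization

On $\Theta$ we have $\prod_j\pi_u(\beta_j)=(1+o(1))\Omega(u)e^{-V(\beta)}$, because $s=o(r)$. Change variables to $\beta'=\beta+h$. The unnormalized posterior on $\Theta$ becomes
$$
(1+o(1))\,H|\mu|\;U\cdot(\mathcal O\otimes\bar\mu),\qquad U=e^{V(\beta')-V(\beta'-h)}\,\frac{\mathcal L(b)}{\mathcal L_0(b)} .
\tag{13}
$$

Condition on $\mathcal F$ and on $z$, with $\mathcal E$ holding. Put $x=\|b\|_1/L\le\log n$. Then $|z^Tb|\le L^2x$ and $\rho\le4L^2x/d$. By (4),
$$
\log\frac{\mathcal L}{\mathcal L_0}=(\sqrt{R/d}-1)z^Tb-\frac{(z^Tb)^2}{2d}-\frac{\rho(T-d)}2 .
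$$
Since $L^6=o(d)$, the first two terms are $o(1)x$. For $q=1,2$,
$$
0\le\log\mathrm Ee^{-q\rho(T-d)/2}\le\rho+d\rho^2=o(1)x .
$$
Apply Lemma 3(b) with $q=2$ and $q=-1$, noting that $s\rho/L^2=o(1)x$. We obtain $\mathrm EU^2\le e^{o(1)x}$ and $\mathrm EU\ge e^{-o(1)x}$. Thus $\mathrm E(U-1)^2\le o(1)e^x$, and Lemma 6 gives
$$
\int_\Theta|U-1|\,d(\mathcal O\otimes\bar\mu)\to0\quad\text{in probability.}
$$

Next, $\Theta$ has $(\mathcal O\otimes\bar\mu)$-probability tending to one. Indeed $\|b\|_1=O_P(L)$ by Lemma 6. All entries of $\Sigma X_S^TX_{S^c}$ are uniformly $O_P(L/\sqrt d)$, so $\|h\|_\infty=O_P(L^2/\sqrt d)\to0$. By sub-Gaussianity, $\|\beta'-\bar\beta\|_\infty\le L_s+\eta L/8$ whp. With (5) and Lemma 3(a), this gives
$$
|\beta_j-\beta_j^0|\le(1+\eta/2)(L+L_s)\le(1-c_0)\beta_j^0\quad\text{for all }j\in S .
$$

By (12), (13) and $|\mu|\ge cW$, the posterior law of $(\beta+h,u,b)$ is therefore within $o_P(1)$ of $\mathcal O\otimes\bar\mu$ in total variation.

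Parts 1 and 3 now follow from Lemma 6. Under $\mathcal O\otimes\bar\mu$ we have $\beta=\beta'-h$, where $h$ is independent of $\beta'$ and $\|h\|_\infty\to0$. So part 2 follows from Lemma 3(a). Finally, $\|\beta'-\bar\beta\|$, $\|\bar\beta-\hat\beta\|$, $\|\hat\beta-\beta^0\|$ and $\|h\|$ are all $O_P(\sqrt s)$, and $\|b\|^2=O_P(\log n)$. This gives part 4. ∎

## Appendix C: Proofs of Theorems 2 and 3

Now $X=I_n$. Put
$$
m_u=\varphi*\pi_u,\qquad\Lambda(u)=\prod_{i\notin S}\frac{m_u(y_i)}{\varphi(y_i)},\qquad A(u)=nf(u+\log L).
$$
The posterior density of $u$ is proportional to $g(u)\Lambda(u)\prod_{j\in S}m_u(y_j)$. *Mass* now refers to this function. The next two lemmas use only (T) and $s=o(n)$.

### C.1 The null observations

**Lemma 7.** *Let $k\ge0$ be an integrable function of $u$, possibly depending on $y_S$.*

*(a) $\int k\Lambda\le O_P(1)\int k(u)F(u_++\log2L)^{n_0}du$, and $\int_{u<0}k\Lambda\le O_P(e^{-cn})\int_{u<0}k$.*

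*(b) If $k$ vanishes outside $\{u\ge0,\ A(u)\le n^{1/10}\}$, then $\int k\Lambda\ge(1-o_P(1))\int k(u)F(u+\log(L/2))^{n_0}du$.*

*Proof.* (a) For any event $\mathcal E'$ concerning the null observations, $\mathrm E[\Lambda(u)1_{\mathcal E'}]$ is the probability of $\mathcal E'$ when they are drawn independently from $m_u$. For $\mathcal E'=\{\max_{i\notin S}|y_i|\le L\}$ this is at most $\{F(u+\log2L)+o(1/n)\}^{n_0}$.

For $u<0$, the $m_u$-probability of $\{|y|>1\}$ exceeds its null value by a fixed amount. Let $\mathcal E'$ be the event that the observed frequency exceeds the null value by at most half that amount. Hoeffding's inequality gives $\mathrm E[\Lambda(u)1_{\mathcal E'}]\le e^{-cn}$. Both events hold whp, so Markov's inequality proves (a).

(b) Let $v$ and $v'$ be independent draws from $\pi_u$ conditioned on $[-L/2,L/2]$. Then
$$
\frac{m_u(y_i)}{\varphi(y_i)}\ge F(u+\log(L/2))\,Y_i,\qquad Y_i=\mathrm E_ve^{y_iv-v^2/2}.
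$$
Here $\mathrm EY_i=1$. By (T), $\mathrm Ev^2\le CL^2A(u)/n$. Hence
$$
\mathrm{Var}\,Y_i=\mathrm E\cosh(vv')-1\le n^{1/2}(\mathrm Ev^2)^2=o(1/n).
$$
So $\prod_iY_i\to1$ in mean square, uniformly in $u$. Fubini's theorem gives (b). ∎

**Lemma 8.** *(a) If $\Pi(u\ge0,\ A(u)\le\epsilon\log n\mid y)\to1$ in probability for every $\epsilon>0$, then $\max_{i\notin S}|\tilde\phi_i|\to0$ in probability.*

*(b) If $\Pi(A(u)\ge\epsilon\log n\mid y)\to1$ in probability for some $\epsilon>0$, then $\liminf\mathrm P(\max_{i\notin S}|\tilde\phi_i|\ge1)>0$.*

*Proof.* For fixed $B>0$, the event that $e^{y_i^2/2}\ge Bn/L$ for some null $i$ has limiting probability $1-\exp(-\sqrt{2/\pi}/B)$. Whp all nulls have $|y_i|\le L$. Given $u$, the posterior of $\phi_i$ is proportional to the weight $e^{y_iv-v^2/2}\pi_u(v)$. By (T), $\pi_u(v)\le L^CA(u)/n$ for $|v|\ge1/L$.

(a) Work off that event, and take $u\ge0$ with $A(u)\le\epsilon\log n$. By (T), $u\ge c\log n$, so $[-1/L,1/L]$ has weight at least $1/2$. The range $1/L<|v|\le L/2$ has weight at most $n^{3/4}L^CA(u)/n\to0$. The range $|v|>L/2$ has weight at most $Ce^{y_i^2/2}\pi_u(L/2)\le CB\epsilon$. Taking $B$ large and then $\epsilon$ small puts every null median in $[-1/L,1/L]$ with probability arbitrarily close to one.

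(b) Work on that event, say with $y_i>0$. The interval $[y_i-1,y_i]$ has weight at least $ce^{y_i^2/2}\pi_u(L)\ge cBA(u)/\log n$. The half-line $v\le1$ has weight at most $e+e^LL^CA(u)/n$. For large fixed $B$, it follows that $\Pi(\phi_i>1\mid y,u)\ge3/4$ whenever $A(u)\ge\epsilon\log n$. Hence $\tilde\phi_i\ge1$. ∎

### C.2 Proof of Theorem 2

*The signals.* Whp $(1+\eta/2)L\le|y_j|\le2n^K$ for all $j\in S$. For small $c_0$, the range $v/y_j<c_0$ contributes at most
$$
\varphi\{(1-c_0)y_j\}\le n^{-1-\eta/2}|y_j|^{-3}
$$
to $m_u(y_j)$. Since $|f'/f|\le2$, the remaining range contributes $(1+o(1))\pi_u(y_j)$, uniformly in $u$ and $j$. By (T), $\pi_u(y_j)\ge cA(u)n^{-1}|y_j|^{-5/2}$.

Consequently, whenever $A(u)\ge n^{-\eta/4}$,
$$
m_u(y_j)=(1+o(1))\,\pi_u(y_j),
\tag{14}
$$
and the posterior of $\phi_j$ given $u$ is within $o(1)$ of $\mathcal N(y_j,1)$ in total variation.

Apply Lemma 7(b) near a point $u>0$ with $A(u)=1$. Since $s=o(n/\log n)$, the total mass is at least $e^{-o(n)}$ whp. By Lemma 7(a), the range $u<0$ is negligible.

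In view of Lemma 8, it is enough to prove two things.

- For success: for every $\epsilon>0$, the posterior concentrates on $\{n^{-\eta/4}\le A(u)\le\epsilon\log n\}$.
- For failure: for some $\epsilon>0$, along a subsequence, it concentrates on $\{A(u)\ge\epsilon\log n\}$.

*HS and HS+.* Here $1-F\sim f$, and
$$
ce^{t/2}\le f(x)/f(x+t)\le Ce^{2t}\qquad(x,t\ge0).
$$
Put $s_*=\min(s,\log^2n)$. Define $u_*>0$ by $A(u_*)=s_*$, and $t_1$ by $A(u_*+t_1)=n^{-\eta/4}$, so that $t_1\ge c\log n$. By Lemma 7(b) and (14), the mass of $[u_*,u_*+1]$ is whp at least $e^{-Cs}g(u_*)\prod_j\pi_{u_*}(y_j)$.

By Lemma 7(a), for each fixed $M$, the posterior probability of $u>u_*+M$ is at most
$$
O_P(1)\int_M^\infty\exp\{Cs-at-s\min(t,t_1)/2\}\,dt .
$$
If $s\ge c\log n$, this tends to zero for a large fixed $M$. On $[0,u_*+M]$ we have $A(u)\ge cs_*$, which proves failure.

If $s=o(\log n)$, then $s_*=s$. The posterior probability of $0\le u<u_*-M$ is at most
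$$
O_P(1)\int_M^\infty\exp\{Cs+(a+2s)t-cse^{t/2}\}\,dt .
$$
Both integrals tend to zero as $M\to\infty$, uniformly in $s\ge1$ and large $n$. So $A(u)$ is of exact order $s$ in posterior probability, which proves success.

*HTHS, HTHS+ and HTHS$_\lambda$.* Put
$$
\chi_s(x)=-ax+n_0\log F(x)+s\log f(x),\qquad\sigma(x)=nxf(x)/\kappa .
$$
Define $x_\epsilon$ as the large solution of $nf(x_\epsilon)=\epsilon\log n$. Measure mass in units of $\prod_j(2|y_j|)^{-1}$. Lemma 7 and (14) give two bounds.

- The mass of a set in $u\ge0$ is at most $O_P(1)\,e^{o(s)+O(\log n)}$ times the integral of $e^{\chi_s(x)}$ over it, where $x=u+\log2L$. For $x>4r$, the term $s\log f(x)$ is to be replaced by $s\log f(4r)$.
- For any given $x\in[x_\epsilon/4,4r]$, the total mass is whp at least $e^{\chi_s(x)-o(s)-O(\log n)}$.

Uniformly for $x\ge\log L$,
$$
\chi_s'(x)=-a+\frac\kappa x\big\{(1+o(1))\sigma(x)-(1+o(1))s\big\}.
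\tag{15}
$$
On $[2r,4r]$ this is at most $-c(1+s/r)$. Beyond $4r$ the modified exponent has slope at most $-a/4$. Comparison with $x=2r$ shows that $x>4r$ is negligible. Hence $A(u)\ge c$ with posterior probability tending to one.

The function $\sigma/n$ is asymptotic to a decreasing function. For HTHS and HTHS+, $\sigma(x_\epsilon)\asymp\sqrt{\epsilon n\log n}$. For HTHS$_\lambda$, $\sigma(x)\sim n/\log^2n$ uniformly on $[x_\epsilon/4,4r]$.

Under the conditions for success, for every $\epsilon$ we have $s\le(1-c)\sigma(x)$ on $[\log L,2x_\epsilon]$. By (15), $\chi_s'\ge cnf$ there. So
$$
\chi_s(x)\le\chi_s(2x_\epsilon)-c\,\sigma(x_\epsilon)\qquad(\log L\le x\le3x_\epsilon/2).
$$
This gap dominates $o(s)+O(\log n)$. The posterior therefore concentrates on $u\ge x_\epsilon$, where $A(u)\le\epsilon\log n$.

Under the conditions for failure, there are an $\epsilon$ and a subsequence along which $s\ge(1+c)\sigma(x)$ on $[x_\epsilon/4,4r]$. By (15), $\chi_s'\le-cs/x$ there. So $\chi_s(x)\le\chi_s(x_\epsilon/4)-cs$ on $[x_\epsilon/2,4r]$. The posterior concentrates on $0\le u\le x_\epsilon/2$, where $A(u)\ge\epsilon\log n$. ∎

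### C.3 Proof of Theorem 3

*Part 1.* Whp every signal has $|y_j-3L|\le1.1L$. By (T) and the monotonicity of $\pi_u$, for all $u$,
$$
\frac{cA(u)}{nL}\le m_u(y_j)\le\frac{CA(u)}{nL}+n^{-1.9}.
$$

Let $x_0$ maximize $\chi(x)=-ax+n_0\log F(x)$ over $[0,\infty)$. Then $\chi(x_0)\ge-o(n)$, and $nf(x_0)\le2a$ because $\chi'(x_0)=0$. Let $x_1$ be the largest $x<x_0$ with $nf(x)=L^4$. It exists for large $n$, and $x_1\ge c\log n$ by (T). On $[x_1,x_0]$ we have $nf\le L^4$ and $\chi'\le2nf-a$. Hence
$$
\chi(x_0)-\chi(x_1)\le2n\Delta_n,\qquad\Delta_n=\int f(x)\,1\{a/2\le nf(x)\le L^4\}\,dx .
$$

By Lemma 7(a), the mass of $\{A(u)\le L^2\}$ is at most $O_P(n^2)(CL/n)^se^{\chi(x_0)}$. On the interval $u+\log(L/2)\in[x_1,x_1+1]$ we have $A(u)\asymp L^4$. By Lemma 7(b), this interval has mass at least $c(cL^3/n)^se^{\chi(x_1)}$ whp. Therefore
$$
\Pi\{A(u)\le L^2\mid y\}\le O_P(n^2)\,(C/L^2)^s\,e^{2n\Delta_n}.
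$$

Suppose that $s_n>\sqrt n+2n\Delta_n/\log L$ along a subsequence. Then this probability tends to zero, and by Lemma 8(b) the oracle is not matched. So for all large $n$,
$$
\frac{s_n}{n^2}\le n^{-3/2}+\frac{2\Delta_n}{n\log L}.
$$

Fix $x$, and write $w=1/f(x)$. For large $w$, the integers $n$ with $a/2\le nf(x)\le L^4$ lie in $[aw/2,\,Cw\log^2w]$. Over this range $\sum1/n\le C\log\log w$ and $\log L\ge c\log\log w$. For bounded $w$ the range is bounded. Interchanging the sum and the integral gives
$$
\sum_{n\ge3}\frac{\Delta_n}{n\log L}\le C\int f=C .
$$
This proves part 1.

*Part 2.* The hypothesis says that $\xi$ is integrable at infinity. Put $\xi_1(t)=\xi(t)\big(\int_t^\infty\xi\big)^{-1/2}$. This function is integrable at infinity and regularly varying with negative index, and $\xi_1/\xi\to\infty$.

Choose a probability density with $\nu(p)=p^{-1}\xi_1(\log(1/p))$ near zero. By Lemma 1, $xf(x)\sim\xi_1(\log x)$, so (L) holds with $\kappa=1$. Then $\log r_n\sim\log n$, and
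$$
r_n=\frac{n\,r_nf(r_n)}a\sim\frac{n\,\xi_1(\log n)}a\gg s_n .
$$
Theorem 1 applies. ∎
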